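# A SHORT PROOF OF THE BERRY–ESSEEN BOUND FOR FINITE POPULATION STUDENT'S STATISTIC

Claude

*Autonomous unpublished manuscript*

Bloznelis (1999) proved a Berry–Esseen bound for the Studentized mean of a simple random sample drawn without replacement from a centered finite population with positive variance. We derive this bound, including its truncated moment versions and its analogue for self-normalized sums, from Höglund's bound for the ordinary sample sum. The reduction is elementary and covers all sampling fractions in $(0,1)$ at once.

*AMS subject classifications.* Primary 62E20; secondary 60F05.

*Key words and phrases.* Berry–Esseen bound, Student statistic, self-normalized sum, sampling without replacement, concentration inequality.

## 1. Introduction and results

Consider a population of real numbers $x_1,\dots,x_n$, from which $X_1,\dots,X_N$ are drawn at random without replacement, $1\le N<n$. Throughout the paper $\mathbf E X_1=0$ and $\sigma^2=\mathbf E X_1^2>0$. Put

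$$p=N/n,\qquad q=1-p,\qquad w=\sqrt{npq},$$

and let $\overline X=N^{-1}\sum_{i\le N}X_i$ and $\hat\sigma^2=N^{-1}\sum_{i\le N}(X_i-\overline X)^2$. The standardized Student statistic and the self-normalized sum are

$$T=\sqrt{\frac Nq}\,\frac{\overline X}{\hat\sigma},\qquad R=\frac{X_1+\dots+X_N}{\sqrt{q\,(X_1^2+\dots+X_N^2)}},$$

each being defined as $0$ when its denominator vanishes. We measure their distances from the standard normal distribution function $\Phi$ by

$$\delta_N=\sup_x|\mathbf P\{T<x\}-\Phi(x)|,\qquad \delta_N'=\sup_x|\mathbf P\{R<x\}-\Phi(x)|.$$

The following two theorems are due to Bloznelis (1999). Our purpose is to give them a short proof.

**Theorem 1.1.** *For some absolute constant $c$,*

$$\delta_N+\delta_N'\le \frac{c\,\mathbf E|X_1|^3}{\sqrt{Nq}\,\sigma^3}.\tag{1.1}$$

**Theorem 1.2.** *For some absolute constant $c$,*

$$\delta_N+\delta_N'\le c\Lambda,\qquad \Lambda=\frac{\mathbf E X_1^2\,\mathbb I_{|X_1|>\sigma w}}{\sigma^2}+\frac{\mathbf E|X_1|^3\,\mathbb I_{|X_1|\le\sigma w}}{w\sigma^3}.\tag{1.2}$$

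Bloznelis obtains these bounds from a more general one, in which the truncation level solves a second moment equation. That bound is recovered as well; see (2.2). As in his paper, a central limit theorem follows.

**Corollary 1.3.** *Suppose that a sequence of populations and sample sizes as above satisfies the condition of Erdős and Rényi (1959), namely $\sigma^{-2}\mathbf E X_1^2\,\mathbb I_{|X_1|\ge\tau\sigma w}\to0$ for every $\tau>0$. Then $T$ and $R$ are asymptotically standard normal.*

For the sample sum, the analogue of (1.1) is the theorem of Höglund (1978), stated in (2.4) below. It is the only result on normal approximation that we use. Rao and Zhao (1994) gave a bound for $\delta_N$ involving the fourth moment, and Bentkus and Götze (1996) proved the third moment bound for i.i.d. observations. The proof of Bloznelis (1999) also relies on Höglund's work for the linear part of the statistic. It treats the nonlinear part by means of the Erdős–Rényi integral representation of the characteristic function and a long chain of expansions over blocks whose size depends on the frequency.

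We replace that analysis by three observations. Scale the population so that the numerator of $R$ has variance close to one, and fix $x\ge0$.

1. Deleting from the denominator the terms that exceed $1/(1+x)$ in absolute value can only enlarge the event $\{R>x\}$. After this deletion, linearizing the square root produces a sample sum $L$ and a remainder $xV^2$, where $V$ is another sample sum. The Lyapunov ratio of $L$ and the mean of $xV^2$ are of the required order, with no factor depending on $x$.
2. If the sample is cut in two, $V^2$ is at most four times the square of the contribution of one half. Given that half, the other half still spreads out the distribution of $L$. Thus the remainder costs only its mean.
3. For the lower bound on $\mathbf P\{R>x\}$, the deleted terms cost a factor $(1+x)^3$. Exchanging a single observation shows that this factor is multiplied by a tail probability of $L$, which absorbs it.

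Several ingredients have a history. The passage from $T$ to $R$ is that of Efron (1969). Linearization of the denominator and truncation at a level depending on $x$ are familiar tools for self-normalized sums of independent variables; see Wang and Jing (1999), Jing, Shao and Wang (2003) and, for related Berry–Esseen bounds, Novak (2005) and Shao (2005). Hu, Robinson and Wang (2007) developed the corresponding large deviation theory for finite populations. Closest in outline to our proof is Appendix A of Shao and Zhou (2016), where independent summands are truncated, the linear part is handled by the Berry–Esseen theorem, and the remainder by a randomized concentration inequality of the kind studied by Chen and Shao (2007). Observation 2 takes the place of that inequality. A related splitting of a squared sum into blocks is used by Jirak and Wu [(2026), Section 10.4] for weakly dependent sequences. The exchange in observation 3 is a standard coupling for random permutations; compare Bolthausen (1984).

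## 2. Proofs

We first state a bound with an arbitrary truncation level and deduce the results of Section 1 from it. The rest of the section contains its proof, except for one concentration inequality, which is proved in Section 3.

For $a>0$ put $Y=X_1/(aw)$ and

$$\varepsilon(a)=w^2\mathbf E\min\{1,|Y|^3\}+w^2\big|\mathbf E Y\mathbb I_{|Y|\le1}\big|+\big|w^2\mathbf E Y^2\mathbb I_{|Y|\le1}-1\big|+\mathbb I_{p>q}\,w^2\mathbf E Y^2\mathbb I_{|Y|>1}.$$

**Theorem 2.1.** *There is an absolute constant $c$ such that, for every $a>0$,*

$$\delta_N+\delta_N'\le c\,\varepsilon(a).\tag{2.1}$$

In particular, let $a>0$ solve the equation $a^2=\mathbf E X_1^2\mathbb I_{|X_1|\le aw}$. Then the third term of $\varepsilon(a)$ vanishes, and (2.1) gives

$$\delta_N\le c\big(w^2\mathbf P\{|X_1|>aw\}+\alpha+\mu+\gamma\,\mathbb I_{p>q}\big),\tag{2.2}$$

where $\alpha=w^2|\mathbf E Y\mathbb I_{|Y|\le1}|$, $\mu=w^2\mathbf E|Y|^3\mathbb I_{|Y|\le1}$ and $\gamma=a^{-2}\sigma^2-1$. For the largest solution $a$, this is Theorem 2.1 of Bloznelis (1999).

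**Proof of Theorems 1.1 and 1.2 and Corollary 1.3.** Take $a=\sigma$. Then $\mathbf EY=0$, $w^2\mathbf EY^2=1$ and $\Lambda=w^2\mathbf E\min\{Y^2,|Y|^3\}$. The second and third terms of $\varepsilon(\sigma)$ equal $w^2|\mathbf EY\mathbb I_{|Y|>1}|$ and $w^2\mathbf EY^2\mathbb I_{|Y|>1}$. Hence each of the four terms is at most $\Lambda$, which proves (1.2). Since $\Lambda\le w^2\mathbf E|Y|^3$ and $w^2=Nq$, we obtain (1.1). The corollary follows from the inequality $\Lambda\le\tau+w^2\mathbf EY^2\mathbb I_{|Y|\ge\tau}$. $\square$

We now fix the notation for the proof of Theorem 2.1. The symbols $\ll$ and $O(\cdot)$ hide absolute constants only. Let $A\subset\{1,\dots,n\}$ be the set of sampled indices. Operations on vectors $f=(f_1,\dots,f_n)$ are coordinatewise. Write $f^\circ_k=f_k-n^{-1}\sum_jf_j$ and

$$\langle f\rangle=pq\sum_{k=1}^nf_k,\qquad S(f)=\sum_{k\in A}f_k^\circ=\sum_{k\in A}f_k-p\sum_{k=1}^nf_k,$$

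$$b^2(f)=\langle(f^\circ)^2\rangle=\langle f^2\rangle-w^{-2}\langle f\rangle^2 .$$

The variance formula for a sample sum and convexity give

$$\mathbf E S^2(f)=\frac n{n-1}\,b^2(f)\le2\langle f^2\rangle,\qquad\langle|f^\circ|^3\rangle\le8\langle|f|^3\rangle.\tag{2.3}$$

Höglund's (1978) theorem states that, for all $1\le N<n$ and every $f$ with $b(f)>0$,

$$\sup_z\big|\mathbf P\{S(f)\le z\}-\Phi\big(z/b(f)\big)\big|\ll\frac{\langle|f^\circ|^3\rangle}{b^3(f)}.\tag{2.4}$$

**Lemma 2.1.** *We have $\delta_N\ll\delta_N'+w^{-2}$.*

**Proof.** Put $\theta=q/N\le w^{-2}$. If $\hat\sigma>0$, then $T=R(1-\theta R^2)^{-1/2}$, so that $T<x$ is equivalent to $R<x'$, where $x'=x(1+\theta x^2)^{-1/2}$. If $\hat\sigma=0$, then $R\in\{0,\pm\theta^{-1/2}\}$. An atom of $R$ has mass at most $2\delta_N'$, so $\mathbf P\{\hat\sigma=0\}\le6\delta_N'$. Finally, $(x')^{-2}=x^{-2}+\theta$ for $x\ne0$, and $s\mapsto\Phi(s^{-1/2})$ has a bounded derivative on $(0,\infty)$. Therefore $|\Phi(x')-\Phi(x)|\ll\theta$. $\square$

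**Lemma 2.2.** *Assume that $\min\{N,n-N\}\ge2$, $\max_k|f_k|\le2$ and $b(f)\ge1/2$. Then, for every vector $g$ and every real $z$,*

$$\mathbf P\{|S(f)-z|\le S^2(g)\}\ll\langle|f|^3\rangle+\langle g^2\rangle.$$

**Proof of Theorem 2.1.** Write $\varepsilon=\varepsilon(a)$. Since $\delta_N,\delta'_N\le1$, it is enough to consider $\varepsilon\le c_0$, where $c_0$ is a small absolute constant. Put $y_k=x_k/(aw)$ and $u_k=y_k\mathbb I_{|y_k|\le1}$. By the definition of $\varepsilon$,

$$\langle|u|^3\rangle\le\langle\min\{1,|y|^3\}\rangle\le\varepsilon,\qquad|\langle u\rangle|\le\varepsilon,\qquad|\langle u^2\rangle-1|\le\varepsilon,\qquad\mathbb I_{p>q}\langle y^2-u^2\rangle\le\varepsilon.\tag{2.5}$$

Hölder's inequality $\langle u^2\rangle^{3/2}\le w\langle|u|^3\rangle$ shows that $w^{-1}\le2\varepsilon$. In particular, $\min\{N,n-N\}\ge w^2\ge2$.

We claim that it suffices to prove

$$|\mathbf P\{R>x\}-(1-\Phi(x))|\ll\varepsilon\qquad\text{for }0\le x\le x^*:=\varepsilon^{-1/3}-1.\tag{2.6}$$

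Indeed, $1-\Phi(x^*)\ll(1+x^*)^{-3}=\varepsilon$, so (2.6) extends to $x>x^*$ by monotonicity. Changing the sign of the population leaves $\varepsilon$ unchanged and gives the same bound for the left tail. As $\Phi$ is continuous, we obtain $\delta_N'\ll\varepsilon$, and Lemma 2.1 then gives $\delta_N\ll\varepsilon$.

Fix $x\in[0,x^*]$ and put $h=1+x$, so that $h^3\varepsilon\le1$. Define

$$K=\{k:|y_k|>1/h\},\qquad v_k=q\,y_k^2\,\mathbb I_{k\notin K},\qquad\ell=u-xv/2,$$

$$U=S(u),\qquad V=S(v),\qquad L=S(\ell)=U-xV/2,\qquad\eta=7h^2\varepsilon.$$

The choice of $K$ ensures that

$$0\le v\le u^2,\qquad xv\le|u|.\tag{2.7}$$

*Step 1. Linearization.* Let $B=A$ if $p\le q$, and let $B$ be the complement of $A$ if $p>q$. Consider the events

$$G_1=\{|y_k|\le1\text{ for all }k\in B\},\qquad G_2=\{B\cap K=\varnothing\}\subset G_1.$$

Since $\mathbf P\{k\in B\}=\min\{p,q\}\le2pq$, the first bound in (2.5) gives

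$$\mathbf P(G_1^c)\le2\varepsilon,\qquad\sum_{k\in K}\mathbf P\{k\in B\}\le2h^3\varepsilon.\tag{2.8}$$

Put $W=\sum_{k\in A}y_k$ and $D=(q\sum_{k\in A}y_k^2)^{1/2}$. The event $\{R>x\}$ is the event $\{W>xD\}$.

On $G_1$ we have $W=\sum_{k\in A}u_k=U+\langle u\rangle/q$ if $p\le q$. If $p>q$, then $\sum_ky_k=0$ gives $W=-\sum_{k\in B}u_k=U-\langle u\rangle/p$ on $G_1$. In both cases

$$|W-U|\le2\varepsilon\qquad\text{on }G_1.\tag{2.9}$$

Next write $\sum_{k\in A}v_k=1+Z$. Then $Z\ge-1$ and $Z=V+d$, where $d=\langle u^2\rangle-1-\langle u^2\mathbb I_K\rangle$. Since $\langle u^2\mathbb I_K\rangle\le h\langle|u|^3\rangle\le h\varepsilon$, we have $|d|\le2h\varepsilon$. The difference $D^2-(1+Z)=q\sum_{k\in A\cap K}y_k^2$ is nonnegative. If $p\le q$, it vanishes on $G_2$. If $p>q$, it is at most $p^{-1}(\langle u^2\mathbb I_K\rangle+\langle y^2-u^2\rangle)\le4h\varepsilon$. Thus

$$D^2\ge1+Z\quad\text{always},\qquad D^2\le1+Z+4h\varepsilon\quad\text{on }G_2.\tag{2.10}$$

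We combine (2.9) and (2.10) with the inequalities

$$1+s/2-s^2/2\le\sqrt{1+s}\le1+s/2,\qquad s\ge-1.$$

On $G_2$ this gives

$$W-xD\ge U-2\varepsilon-x(1+Z/2+2h\varepsilon)\ge L-x-\eta.$$

On $G_1$, using $Z^2/2\le V^2+d^2$ and $xd^2\le4h^3\varepsilon^2\le4\varepsilon$, we get

$$W-xD\le U+2\varepsilon-x(1+Z/2-Z^2/2)\le L-x+\eta+xV^2.$$

Consequently,

$$\{L>x+\eta\}\cap G_2\ \subset\ \{R>x\}\ \subset\ \{L>x-\eta-xV^2\}\cup G_1^c.\tag{2.11}$$

*Step 2. The linear statistic.* By (2.7) and (2.5),

$$|\ell|\le3|u|/2\le3/2,\qquad|\ell^2-u^2|\le2x|u|^3,\qquad|\langle\ell\rangle|\ll h.$$

Hence $\langle|\ell|^3\rangle\ll\varepsilon$, and $b=b(\ell)$ satisfies

$$|b^2-1|\le\varepsilon+2x\varepsilon+w^{-2}\langle\ell\rangle^2\ll h\varepsilon\le\varepsilon^{2/3}.$$

For small $c_0$ this implies $1/2\le b\le2$. By (2.3) and (2.4),

$$\mathbf P\{L>z\}=1-\Phi(z/b)+O(\varepsilon)\qquad\text{uniformly in }z.$$

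The points $(x\pm\eta)/b$ differ from $x$ by $O(h^2\varepsilon)$. As $h^2\varepsilon\le1$, they lie within a bounded distance of $x$, where $\Phi'\ll h^{-2}$. Therefore

$$\mathbf P\{L>x\pm\eta\}=1-\Phi(x)+O(\varepsilon).\tag{2.12}$$

Taking $z=x-3$ and using $\varepsilon\le h^{-3}$, we also obtain

$$\mathbf P\{L>x-3\}\ll h^{-3}.\tag{2.13}$$

*Step 3. The upper bound.* By (2.7), $x\langle v^2\rangle\le\langle|u|^3\rangle\le\varepsilon$. Lemma 2.2 with $f=\ell$, $g=\sqrt x\,v$ and $z=x-\eta$ therefore yields

$$\mathbf P\{|L-(x-\eta)|\le xV^2\}\ll\varepsilon.$$

Together with (2.8), (2.12) and the second inclusion in (2.11), this gives

$$\mathbf P\{R>x\}\le\mathbf P\{L>x-\eta\}+O(\varepsilon)=1-\Phi(x)+O(\varepsilon).$$

*Step 4. The lower bound.* Fix $k\in K$. If $k\notin B$, replace a uniformly chosen element of $B$ by $k$; otherwise leave $B$ as it is. By symmetry, the resulting set has the conditional distribution of $B$ given $k\in B$. We have $L=\pm\sum_{j\in B}\ell_j^\circ$, with a nonrandom sign, so the exchange alters $L$ by at most $2\max_j|\ell_j|\le3$. Hence $\mathbf P\{L>x\mid k\in B\}\le\mathbf P\{L>x-3\}$. By (2.8) and (2.13),

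$$\mathbf P(\{L>x\}\cap G_2^c)\le\sum_{k\in K}\mathbf P\{k\in B\}\,\mathbf P\{L>x-3\}\ll\varepsilon.$$

The first inclusion in (2.11) and (2.12) now give

$$\mathbf P\{R>x\}\ge\mathbf P\{L>x+\eta\}-O(\varepsilon)=1-\Phi(x)-O(\varepsilon).$$

Steps 3 and 4 prove (2.6), and with it the theorem. $\square$

## 3. An auxiliary inequality

**Proof of Lemma 2.2.** By (2.3) we may replace $f$ and $g$ by $f^\circ$ and $g^\circ$. Thus both vectors have sum zero, and $|f_k|\le4$. Replacing $A$ by its complement only changes the signs of $S(f)$ and $S(g)$, so we may also assume that $p\le1/2$.

Split $A$ at random into parts $A_1$ and $A_2$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, and put $V_j=\sum_{k\in A_j}g_k$. Since $S^2(g)\le4\max\{V_1^2,V_2^2\}$, it is enough to bound

$$\mathbf P\{|S(f)-z|\le4V_j^2\},\qquad j=1,2.$$

We take $j=1$. The only property of $m=|A_1|$ to be used is $N/3\le m\le2N/3$, and $|A_2|$ shares it.

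Put $F=\sum_{k=1}^nf_k^2=b^2(f)/(pq)\ge1$ and $Q=\sum_{k\in A_1}f_k^2$. The set $A_1$ is a simple random sample with sampling fraction $m/n\le p\le1/2$. The variance formula in (2.3) therefore gives

$$\mathbf EV_1^2\le2\langle g^2\rangle,\qquad\operatorname{Var}Q\le2\langle f^4\rangle\le8\langle|f|^3\rangle.\tag{3.1}$$

Moreover, $\mathbf EQ=mF/n\le F/3$. By Chebyshev's inequality,

$$\mathbf P\{Q>F/2\}\ll\langle|f|^3\rangle.\tag{3.2}$$

Now condition on $A_1$, and suppose that $Q\le F/2$. Then $A_2$ is a simple random sample from the remaining $n-m$ indices. Its sampling fraction $p_*=(N-m)/(n-m)$ lies in $[p/3,p]$, so that

$$pq/3\le p_*(1-p_*)\le pq.$$

By the Cauchy–Schwarz inequality and $m\le n/3$, the sum of squared deviations of the remaining values $f_k$ from their mean is

$$F-Q-\frac1{n-m}\Big(\sum_{k\in A_1}f_k\Big)^2\ge F-Q-\frac{mQ}{n-m}\ge F-\frac32Q\ge\frac F4.$$

Apply (2.4) to the remaining population. The quantity corresponding to $b^2(f)$ is at least $pqF/12\ge1/48$, and the numerator on the right-hand side is at most $8\langle|f|^3\rangle$. Hence the conditional probability that $\sum_{k\in A_2}f_k$ falls in a given closed interval of length $\lambda$ is $O(\lambda+\langle|f|^3\rangle)$. Both $V_1$ and $\sum_{k\in A_1}f_k$ are determined by $A_1$, so

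$$\mathbf P\{|S(f)-z|\le4V_1^2\mid A_1\}\ll V_1^2+\langle|f|^3\rangle\qquad\text{on }\{Q\le F/2\}.$$

Taking expectations and using (3.1) and (3.2) completes the proof. $\square$
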